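# PATH FUNCTIONALS WITH TWO PHASES: SHARP LINKING CONDITIONS AND A CONSERVATION LAW

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a convex body in $\mathbb R^N$ we weight the Wasserstein metric $w_p$, $1\le p<\infty$, by a local functional $\int f(u)\,dx+\sum g(a_k)$. Here $f$ is convex and superlinear and acts on the density, while $g$ is concave and nondecreasing, has infinite slope at the origin, and acts on the atoms. We give an explicit necessary and sufficient condition for all probability measures to be linked by finite cost paths. For finite $f$ and $g$, a second explicit condition decides whether mass can pass from one phase to the other. When it fails, the atomic mass is a conserved quantity. For $f(u)=u^q$ and $g(a)=a^r$ the two conditions are $\kappa>N$ and $\kappa>N(1-1/p)$, where $\kappa=\frac1{1-r}+\frac1{q-1}$. For these power laws and $p>1$ we also characterize the pairs of measures that can be linked.

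## 1. Introduction

Branched transport models [11, 15] reward mass for travelling together, whereas congestion models reward it for spreading out. Brancolini, Buttazzo and Santambrogio [6] put both effects into one geometric problem: to minimize

$$\mathcal J(\gamma)=\int_0^1J(\gamma(t))\,|\gamma'|(t)\,dt$$

among paths with given endpoints in the Wasserstein space $\mathcal W_p(\Omega)$. The weight is a local functional in the sense of Bouchitté and Buttazzo [5]:

$$J(\mu)=\begin{cases}\displaystyle\int_\Omega f(u)\,dx+\sum_k g(a_k)&\text{if }\mu=u\mathcal L^N+\sum_ka_k\delta_{x_k},\\ +\infty&\text{otherwise.}\end{cases}\tag{1.1}$$

They proved that an optimal path exists as soon as some path has finite cost. They examined this proviso for two weights, each of which forbids one of the two phases. For $G_r=\sum a_k^r$ all measures can be linked exactly when $r>1-1/N$. For $F_q=\int u^q$ they can be linked exactly when $q<1+1/N$.

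We answer the linking question for general $f$ and $g$. Once both phases are allowed, a path may evaporate its atoms or condense its density, and one has to determine the price of doing so. The answer depends on the size $\ell(\Lambda)$ of a droplet whose energy per unit mass is $\Lambda$ both as an atom and as a uniform cloud. From it we form two series, (C1) and (C2) below. Let $\Omega$ be compact and convex, let $1\le p<\infty$, and let $f,g$ be as in Section 2. We find that:

- all probability measures can be linked if and only if (C1) holds (Theorems 4.1 and 4.2);
- if $f,g$ are finite and (C2) holds, all measures with $J<\infty$ can be linked (Theorem 3.1);
- if $f,g$ are finite and (C2) fails, two measures with $J<\infty$ can be linked if and only if they have the same total atomic mass (Theorem 3.1).

Behind the last statement is a sharp theorem on the continuity equation, which assumes no regularity of the velocity. If (C2) fails, the absolutely continuous and atomic parts of every solution of finite action solve the equation separately. If (C2) holds, this is false (Theorem 3.6).

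For $f(u)=u^q$ and $g(a)=a^r$, with $0\le r<1<q$, put

$$\kappa=\frac1{1-r}+\frac1{q-1}.$$

The classes of mutually linked measures are then as follows:

- if $\kappa>N$, there is a single class;
- if $N(1-1/p)<\kappa\le N$, there is one nontrivial class, and there are also measures from which no motion has finite cost;
- if $\kappa\le N(1-1/p)$, there are again such measures, and the nontrivial classes form a continuum, indexed by the atomic mass.

The thresholds of [6] are obtained by dropping one of the two terms of $\kappa$. The phases can therefore cooperate. For $N=3$, $r=1/2$ and $q=3/2$, neither pure model links all measures, but the mixed one does. Section 5 treats prescribed endpoints for these power laws when $p>1$. We do not consider unbounded domains or $p=\infty$.

The later work on [6] that we know of concerns one phase at a time. Bianchini and Brancolini [4] study reachability for $G_r$ through a notion of dimension. Ambrosio and Santambrogio [3] derive optimality conditions for $F_q$. Brasco and Santambrogio [7] modify the atomic model so as to recover branched transport. The conservation law is related in spirit to Aizenman's theorem on sets avoided by flows [1] and to Pinzi's purely atomic superposition principle [13]. Neither of these concerns the exchange of mass between atoms and a density.

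Several tools are borrowed. The dyadic scheme of Section 4 comes from [15, 6]. Asynchronous motion through a hierarchy of cubes is used for a different purpose in [8]. Our test functional is a partial transport problem, as in [9], and averaging it over scales imitates the usual proof that a set has zero capacity. The inner sums in (C2) were suggested by the form of Cianchi's Orlicz–Sobolev embedding [10].

## 2. The Two-Phase Framework

Let $\Omega\subset\mathbb R^N$ be compact and convex with nonempty interior. Let $1\le p<\infty$, $1/p+1/p'=1$ and $N'=N/(N-1)$. We assume throughout:

- $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, vanishes exactly at $0$, and satisfies $f(u)/u\to\infty$ as $u\to\infty$;
- $g:[0,1]\to[0,\infty]$ vanishes at $0$, and is either identically $+\infty$ on $(0,1]$, or finite, concave and nondecreasing with $g(a)/a\to\infty$ as $a\to0$;
- at least one of $f,g$ is finite everywhere.

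These assumptions are close to the general ones of [6]. A finite nondecreasing subadditive $g$ is within a factor $2$ of a concave function. If the two limiting slopes, which must agree in [6], are finite, then $J$ is bounded and all measures are linked.

We call $J(\mu)$ the *energy* of $\mu$. It is defined by (1.1) for measures of mass at most $1$, and is weakly lower semicontinuous [5]. We write $\alpha(\mu)=\sum a_k$ for the *atomic mass*. For two measures of equal mass, $w_p^p$ is the minimal transport cost, without normalization.

A *path* is a $w_p$-Lipschitz curve on $[0,1]$, and $\infty\cdot0=0$ in the definition of its *cost* $\mathcal J$. Two probability measures are *linked* if a path of finite cost joins them. In that case an optimal path exists, by [6, Theorem 3.1]. A measure is *isolated* if every nonconstant path starting from it has infinite cost.

Fix $\Lambda_*=2^{j_0}$, with $j_0\ge1$, larger than those of $f(1),g(1)$ that are finite. For $\Lambda\ge\Lambda_*$ define $\theta(\Lambda)\in(0,1]$, $\lambda(\Lambda)\ge1$ and $\ell(\Lambda)$ by

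$$g(\theta)=\Lambda\theta,\qquad f(\lambda)=\Lambda\lambda,\qquad \ell=(\theta/\lambda)^{1/N}.$$

If $g$ is not finite, we set $\theta\equiv1$ instead. If $f$ is not finite, we let $\lambda$ be a constant $\ge1$ at which $f=\infty$.

The function $\theta$ is nonincreasing, $\lambda$ is nondecreasing, and $\ell$ decreases strictly and continuously to $0$. Since $g(a)/a$ is nonincreasing and $f(u)/u$ is nondecreasing,

$$g(a)\ge\Lambda\min\{a,\theta\},\qquad f(u)\ge\Lambda u\quad\text{for }u\ge\lambda.\tag{2.1}$$

Whichever of $f,g$ is finite also satisfies the corresponding one of

$$g(a)\le\Lambda\max\{a,\theta\},\qquad f(u)\le\Lambda u\quad\text{for }u\le\lambda.\tag{2.2}$$

Write $\theta_j,\lambda_j,\ell_j$ for the values at $\Lambda=2^j$, $j\ge j_0$. The first condition is

$$\sum_j2^j\ell_j<\infty.\tag{C1}$$

For finite $f$ and $g$, put

$$d_j=2^{j/p'}\ell_j,\qquad I_n=\{j\ge j_0:\ 2^{-n-1}<g(\theta_j)\le2^{-n}\},\qquad B_n=\Big(\sum_{j\in I_n}d_j^{N'}\Big)^{1/N'},$$

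where $B_n$ is a supremum if $N=1$. The second condition is

$$\sum_{n\in\mathbb Z}B_n<\infty.\tag{C2}$$

Clearly (C1) implies (C2). Since $\theta_{j+1}\le\theta_j/2$, we have $\ell_j\le C2^{-j/N}$. Hence (C2) always holds if $p'>N$, and in particular if $p=1$ or $N=1$.

**Example 2.1.** For $f(u)=u^q$ and $g(a)=a^r$ we have $\ell_j=2^{-j\kappa/N}$. So (C1) means $\kappa>N$, and (C2) means $\kappa>N/p'$. For $G_r$ alone $\lambda$ is constant, and (C1) means $\frac1{1-r}>N$. For $F_q$ alone it means $\frac1{q-1}>N$.

For $K\ge1$, let $J_K$ be the functional (1.1) with $f(u)$ replaced by $f(Ku)/K$. It is nondecreasing in $K$ and in $\mu$. Suppose that $\mu=\sum_i\mu^i$ and that at almost every point at most $n$ of the densities of the $\mu^i$ are nonzero. Convexity of $f$ and subadditivity of $g$ give

$$J_K(\mu)\le\sum_iJ_{nK}(\mu^i).\tag{2.3}$$

We also use that a convex combination of $V$-Lipschitz paths is $V$-Lipschitz.

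**Lemma 2.2.** *Two probability measures of finite energy and equal atomic mass are joined by a path on which $J$ is bounded.*

*Proof.* We move the two phases separately. Contract the first atomic part homothetically to a point of $\Omega$, and then expand it to the second. By subadditivity, the energy never exceeds the larger of its initial and final values.

For the densities $u_0,u_1$, let $T$ be the optimal map for the quadratic cost, let $T_t=(1-t)\mathrm{Id}+tT$, and let $u_t$ be the density of $(T_t)_\#u_0$. By [12], $u_t(T_t)\det DT_t=u_0$ almost everywhere with respect to $u_0$, and $(\det DT_t)^{1/N}$ is concave in $t$. Hence $u_t(T_t)\le\max\{u_0,u_1(T)\}$. Since $f(u)/u$ is nondecreasing,

$$\int f(u_t)\le\int f(u_0)+\int f(u_1).$$

All displacements are bounded, so the path is Lipschitz. $\square$

## 3. The Case of Endpoints with Finite Energy

In this section $f$ and $g$ are finite.

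**Theorem 3.1.** *If (C2) holds, any two probability measures of finite energy are linked. If (C2) fails, two such measures are linked if and only if they have the same atomic mass.*

### 3.1. First case: (C2) holds

We evaporate an atom a little at a time. Small atoms carry its mass down a tree to a Cantor set in one face of a cube. From there the mass rises into the cube as a density.

**Lemma 3.2.** *Let $Q$ be a cube of side $h$, and put $h_i=2^{-i}h$. Let $K\ge1$, $0<m\le1$, $c>0$ and $\Lambda_*\le\Lambda_0\le\Lambda_1\le\cdots$. Set*

$$S=\sum_{i\ge0}h_i\Lambda_i^{1/p'},\qquad\tau_i=c\,h_i\Lambda_i^{-1/p},\qquad\bar n_i=\frac{2^{N+2}Km\,\tau_i}{h_i^N\lambda(\Lambda_i)}.$$

*Assume that $S<\infty$, $\sum\tau_i\le1$ and $\bar n_0\le1$. Then there is a path $\sigma_t$ of probability measures on $Q$, from the Dirac mass at any given vertex to the uniform measure, with Lipschitz constant at most $C_Nc^{-1/p'}S^{1/p}$. For every $t$ it satisfies*

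$$J_K(m\sigma_t)\le g(m)+\frac{h^N}{4K}f\Big(\frac{4Km}{h^N}\Big)+6mcS+2\sum_{i\in\Sigma}n_i\,g(\theta(\Lambda_i)).\tag{3.1}$$

*Here $\Sigma$ is a set of indices, empty if $N=1$, and the $n_i$, $i\in\Sigma$, are distinct powers of $2$ with $n_i\le2^N\bar n_i$.*

*Proof.* **Step 1: the tree.** We have $\tau_{i+1}\le\tau_i/2$ and $\bar n_{i+1}\le2^{N-1}\bar n_i$. Let $n_0=1$. If $\bar n_i>n_{i-1}$, put $i$ in $\Sigma$ and set $n_i=2^{N-1}n_{i-1}$. Otherwise set $n_i=n_{i-1}$. By induction $n_i\ge\bar n_i$ for all $i$, and $\Sigma$ has the stated properties.

Take $Q=[0,h]^N$, with the given vertex at the origin. Let $\xi$, $U$ and $\varepsilon_i$ ($i\in\Sigma$) be independent and uniformly distributed on $[0,1]$, $[0,1]^N$ and $\{0,1\}^{N-1}\times\{0\}$ respectively. Put

$$Z_i=\sum_{k\in\Sigma,\ k\le i}h_k\varepsilon_k,\qquad Y_0=hU,\qquad Y_i=Z_i+h_i(e_N+U)\quad(i\ge1).$$

The variable $Z_i$ takes $n_i$ equally likely values and determines $Z_{i-1}$. The sequences $Z_i$ and $Y_i$ have the same limit $Z_\infty$.

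**Step 2: the trajectories.** Put

$$T_i=2\sum_{k<i}\tau_k,\qquad T=\lim_iT_i\le2,\qquad t_i=T_i+\tau_i\lfloor\xi/\tau_i\rfloor.$$

Then $\xi+T_i-\tau_i<t_i\le\xi+T_i$. It follows that $t_i+\tau_i<t_{i+1}$ and $t_i\to\xi+T$.

A random particle $X(t)$ starts at the origin. For $i\ge1$ it moves at constant velocity from $Z_{i-1}$ to $Z_i$ during $[t_i,t_i+\tau_i]$, and it rests between these intervals. It reaches $Z_\infty$ at time $\xi+T$. It then passes through each $Y_i$ at time $\xi+T+\sum_{k\ge i}\tau_k$, moving at constant velocity in between, and stops at $Y_0$.

The trajectories are absolutely continuous, stay in $Q$, and end by time $4$. We let $\sigma_t$ be the law of $X(4t)$.

At a fixed time, the particle is on $[Z_{i-1},Z_i]$ in motion with probability at most $2\tau_i$. It is travelling along $[Y_{i+1},Y_i]$ with probability at most $\tau_i$. In both cases its speed is at most $C_Nh_i/\tau_i$. Hence

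$$\mathbb E|\dot X(t)|^p\le C_N^p\sum_ih_i^p\tau_i^{1-p}=C_N^pc^{1-p}S,$$

which gives the Lipschitz bound.

**Step 3: the atoms.** Fix a time $t$, and consider the particles with $t<\xi+T$. Those that have not yet started to move contribute at most $g(m)$. Group the others by the largest $i\in\Sigma$ such that $t_i\le t$.

Group $i$ has probability at most $T-T_i+\tau_i\le5\tau_i$. Its resting members occupy at most $n_i$ points. Its moving members all have the same departure time, because $t_i\in T_i+\tau_i\mathbb Z$. So they too occupy at most $n_i$ points. By (2.2), the group has energy at most

$$5m\tau_i\Lambda_i+2n_i\,g(\theta(\Lambda_i)).$$

**Step 4: the densities.** The event $t=\xi+T$ is negligible. Let $u_i$ be the part of the measure carried by the particles travelling along $[Y_{i+1},Y_i]$. It has mass at most $m\tau_i$.

Given $\xi$ and the $\varepsilon_k$, such a particle is uniformly distributed on a cube of side at least $h_{i+1}$. This cube lies above $Z_i+[0,h_i]^{N-1}$. These $n_i$ bases have disjoint interiors, and $Z_i$ is independent of $\xi$. Therefore

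$$u_i\le\frac{m\tau_i}{n_ih_{i+1}^N}\le\frac{\lambda(\Lambda_i)}{4K},$$

and (2.2) gives $J_{4K}(u_i)\le m\tau_i\Lambda_i$.

The particles that have stopped have density at most $m/h^N$. For $i\ge1$, $u_i$ is supported in the slab $h_{i+1}\le x_N\le h_{i-1}$. So at almost every point at most four of all these densities are nonzero. Now (3.1) follows from (2.3) and the identity $\sum\tau_i\Lambda_i=cS$. $\square$

**Proposition 3.3.** *Assume (C2). On every cube there is a path from the Dirac mass at a vertex to the uniform probability measure, along which $J$ is bounded.*

*Proof.* We use Lemma 3.2 with $K=m=1$. If $N=1$, take $\Lambda_i=\Lambda_*$ and $c$ small.

Let $N\ge2$. Define $n(j)$ by $j\in I_{n(j)}$, so that $n(j)$ is nondecreasing. Put

$$M_n=1+\sum_{k\le n}2^kB_k,\qquad\rho_j=\big(2^{j/p}\lambda_jM_{n(j)}\big)^{-1/(N-1)}.$$

Then $\rho_j$ decreases to $0$, and (C2) gives $\sum_{n\ge n(j_0)}2^{-n}M_n<\infty$. For $j\in I_n$ we have

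$$\big(2^{j/p'}\rho_j\big)^{N-1}=\frac{d_j^N}{g(\theta_j)M_n}\le\frac{2d_j^N}{B_n}.$$

Summing over each $I_n$ gives $\sum_j2^{j/p'}\rho_j\le2\sum_nB_n<\infty$.

Let $j(i)$ be the least $j\ge j_0$ such that $\rho_j\le h_i$, and take $\Lambda_i=2^{j(i)}$. For $j\ge j_0$, the $h_i$ with $j(i)=j+1$ are smaller than $\rho_j$, so their sum is at most $2\rho_j$. Hence $S<\infty$. Moreover

$$\bar n_i\le2^{N+2}c\,M_{n(j(i))}.$$

The hypotheses of Lemma 3.2 therefore hold for small $c$.

The $n_i$ with $i\in\Sigma$ and $j(i)\in I_n$ are distinct powers of $2$ bounded by $CM_n$, so their sum is at most $2CM_n$. The last term of (3.1) is thus at most $C\sum_{n\ge n(j_0)}2^{-n}M_n<\infty$. $\square$

This proves the first half of Theorem 3.1. Indeed, take a cube in $\Omega$ and the path $\sigma_t$ just constructed. By Lemma 2.2, a measure of finite energy and atomic mass $\alpha$ is linked to $\alpha\sigma_0+(1-\alpha)\sigma_1$. The path $\alpha\sigma_0+(1-\alpha)\sigma_t$ has bounded energy and links this measure to $\sigma_0$.

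### 3.2. Second case: (C2) fails

Now $p>1$ and $N\ge2$. We recall two facts from [2], valid for $1<p<\infty$.

- An absolutely continuous curve $\mu_t$ in $\mathcal W_p$ solves $\partial_t\mu+\operatorname{div}(v\mu)=0$ for a *tangent field* $v$. For almost every $t$, this field satisfies $\|v_t\|_{L^p(\mu_t)}=|\mu'|(t)$ and $w_p(\mu_{t+\eta},(\mathrm{Id}+\eta v_t)_\#\mu_t)=o(\eta)$. Conversely, a weakly continuous solution with $\int\|v_t\|_{L^p(\mu_t)}dt<\infty$ is absolutely continuous, with $|\mu'|\le\|v_t\|_{L^p(\mu_t)}$. See Theorem 8.3.1 and Propositions 8.4.5 and 8.4.6.
- A weakly continuous solution with $\iint|v|^pd\mu_tdt<\infty$ is the family of time marginals of a measure on integral curves of $v$. See Theorem 8.2.1.

We approximate the diffuse mass by a Lipschitz functional. Fix $b=2p$, so that its conjugate exponent satisfies $b'<p'$. For $s,\lambda>0$ put $k_s(z)=(1-|z/s|^b)_+$ and

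$$V_{s,\lambda}(\mu)=\sup\Big\{\int k_s(x-y)\,d\pi:\ \pi\ge0,\ \pi_1\le\mu,\ \pi_2\le\lambda\mathcal L^N\Big\},$$

where $\pi_1,\pi_2$ are the marginals of the measure $\pi$ on $\mathbb R^N\times\mathbb R^N$. Composing $\pi$ with a transport plan shows that $V_{s,\lambda}$ is $(b/s)$-Lipschitz for $w_1$ on measures of equal mass.

For $\mu=u\mathcal L^N+\sum a_k\delta_{x_k}$ set

$$\epsilon_{s,\lambda}(\mu)=\int(u-\lambda)_+\,dx+\sum_k\min\{a_k,\omega_N\lambda s^N\},$$

where $\omega_N$ is the volume of the unit ball.

**Lemma 3.4.** *For every measure $\mu$ of finite energy on $\Omega$,*

$$\Big|V_{s,\lambda}(\mu)-\int u\Big|\le\epsilon_{s,\lambda}(\mu).$$

*Let $\mu_t$ be an absolutely continuous curve on $\Omega$ with tangent field $v_t$. For almost every $t$ such that $J(\mu_t)<\infty$, there is $\varphi:\Omega\to[0,1]$ with*

$$\int\varphi^{b'}d\mu_t\le\epsilon_{s,\lambda}(\mu_t),\qquad\Big|\frac d{dt}V_{s,\lambda}(\mu_t)\Big|\le\frac bs\int\varphi\,|v_t|\,d\mu_t.$$

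*Proof.* We omit the indices $s,\lambda$. By compactness there is a maximizer $\pi$, which we may take concentrated on $\{|x-y|<s\}$. The diagonal plan shows that $V(\mu)\ge\int\min\{u,\lambda\}$. An atom can send at most $\omega_N\lambda s^N$ to the ball of radius $s$ around it. Hence the total mass of $\pi$ satisfies

$$V(\mu)\le|\pi|\le\int u+\sum_k\min\{a_k,\omega_N\lambda s^N\}.$$

This proves the first assertion. It also gives

$$\int|(x-y)/s|^b\,d\pi=|\pi|-V(\mu)\le\epsilon(\mu).\tag{3.2}$$

Write $\pi=\mu(dx)\pi_x(dy)$ with $|\pi_x|\le1$, and set

$$\varphi(x)=\int|(x-y)/s|^{b-1}\pi_x(dy).$$

Then $0\le\varphi\le1$. By Hölder's inequality and (3.2), $\int\varphi^{b'}d\mu\le\epsilon(\mu)$.

Now take $\mu=\mu_t$, at a time where $V(\mu_t)$ is differentiable and the expansion recalled above holds. Moving the first coordinate of $\pi$ gives

$$V(\mu_{t+\eta})\ge\int k_s(x+\eta v_t(x)-y)\,d\pi+o(\eta),$$

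with equality at $\eta=0$. The integral is differentiable at $\eta=0$ by dominated convergence. Since $\eta$ can have either sign,

$$\frac d{dt}V(\mu_t)=\int\nabla k_s(x-y)\cdot v_t(x)\,d\pi.$$

The stated bound follows. $\square$

**Proposition 3.5.** *Assume that (C2) fails. Let $\mu_t$ be an absolutely continuous curve of measures on $\Omega$, of constant mass at most $1$, such that*

$$\int_0^1J(\mu_t)^{1/p'}|\mu'|(t)\,dt<\infty.$$

*Then $\alpha(\mu_t)$ has the same value at all times at which $J(\mu_t)<\infty$.*

*Proof.* **Step 1: the scales.** Fix $j_1\ge j_0$ and a nonempty finite set $A\subset\{j\ge j_1\}$. Put

$$\beta_n=\Big(\sum_{j\in A\cap I_n}d_j^{N'}\Big)^{1/N'},\qquad x_j=(d_j/\beta_n)^{1/(N-1)},\qquad s_j=x_j\ell_j\qquad(j\in A\cap I_n).$$

Then $\sum_{j\in A\cap I_n}x_j^N=1$ whenever $A\cap I_n$ is nonempty, and

$$W:=\sum_{j\in A}2^{j/p'}s_j=\sum_n\beta_n.$$

Since (C2) fails, $W$ can be made arbitrarily large for any fixed $j_1$.

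Write $V_j,\epsilon_j$ for the functionals with parameters $(s_j,\lambda_j)$. We claim that, for every $\mu$ of finite energy,

$$\sum_{j\in A}2^j\epsilon_j(\mu)\le C_NJ(\mu).\tag{3.3}$$

If $u>\lambda_j$, then $2^j\le f(u)/u$. Therefore $\sum_j2^j(u-\lambda_j)_+\le2f(u)$.

For an atom of mass $a$, note that $\lambda_js_j^N=x_j^N\theta_j$. The indices with $\theta_j\ge a$ satisfy $2^j\le g(a)/a$. The other indices lie in blocks $I_n$ with $2^{-n-1}<g(a)$. Thus

$$\sum_{j\in A}2^j\min\{a,x_j^N\theta_j\}\le2g(a)+\sum_{j\in A,\ \theta_j<a}x_j^Ng(\theta_j)\le2g(a)+\sum_{2^{-n}<2g(a)}2^{-n}\le6g(a).$$

This proves (3.3).

**Step 2: averaging.** Let

$$V=\frac1W\sum_{j\in A}2^{j/p'}s_jV_j.$$

By Lemma 3.4 and (3.3),

$$\Big|V(\mu)-\int u\Big|\le C2^{-j_1}J(\mu).\tag{3.4}$$

For any numbers $\varphi_j\in[0,1]$ we have

$$\Big(\sum_j2^{j/p'}\varphi_j\Big)^{p'}\le C_p\sum_j2^j\varphi_j^{b'}.\tag{3.5}$$

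Indeed, if $L$ denotes the sum on the right, then $\varphi_j\le\min\{1,(2^{-j}L)^{1/b'}\}$. Since $0<1/p'<1/b'$, the terms with $2^j\le L$ and those with $2^j>L$ are both dominated by geometric series of sum at most $CL^{1/p'}$.

Apply Lemma 3.4 to each $V_j$, and then use Hölder's inequality, (3.5) and (3.3). We obtain

$$\Big|\frac d{dt}V(\mu_t)\Big|\le\frac bW\int|v_t|\sum_{j\in A}2^{j/p'}\varphi_j\,d\mu_t\le\frac CW\,J(\mu_t)^{1/p'}|\mu'|(t)$$

for almost every $t$ with $J(\mu_t)<\infty$. At almost every other time $|\mu'|(t)=0$, and the derivative vanishes because $V$ is Lipschitz.

If $t,t'$ are times of finite energy, integration and (3.4) give

$$|\alpha(\mu_t)-\alpha(\mu_{t'})|\le C2^{-j_1}\big(J(\mu_t)+J(\mu_{t'})\big)+\frac CW\int_0^1J(\mu_\tau)^{1/p'}|\mu'|(\tau)\,d\tau.$$

Let $W\to\infty$, and then $j_1\to\infty$. $\square$

Since $J^{1/p'}\le1+J$, Proposition 3.5 applies to every path of finite cost. Together with Lemma 2.2, this completes the proof of Theorem 3.1.

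The conservation law also holds particle by particle.

**Theorem 3.6.** *Let $1<p<\infty$ and let $f,g$ be finite. Let $\mu_t$ be a weakly continuous curve of probability measures on $\Omega$ that solves $\partial_t\mu+\operatorname{div}(v\mu)=0$ in $(0,1)\times\mathbb R^N$ and has finite action:*

$$\int_0^1\Big(J(\mu_t)+\int|v_t|^p\,d\mu_t\Big)dt<\infty.$$

*If (C2) fails, then $\mu_t=\mu_t^\flat+\mu_t^\sharp$, where both terms are weakly continuous nonnegative solutions with the same field $v$. Whenever $J(\mu_t)<\infty$, they are the absolutely continuous and the atomic part of $\mu_t$.*

*If (C2) holds, this conclusion is false for some solution with $J(\mu_t)$ and $\|v_t\|_{L^p(\mu_t)}$ bounded.*

*Proof.* The last assertion follows from Proposition 3.3. Assume that (C2) fails, and let $P$ be a measure on integral curves $\omega$ of $v$ whose time marginals are the $\mu_t$.

For a Borel set $\Gamma$ of curves, the marginals $\nu_t$ of $P|_\Gamma$ solve the same equation, and $\nu_t\le\mu_t$. By Young's inequality, Proposition 3.5 applies to $\nu_t$.

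When $J(\mu_t)<\infty$, let $\chi_t(\omega)$ be $1$ if $\omega(t)$ is an atom of $\mu_t$, and $0$ otherwise. Then $\alpha(\nu_t)=\int_\Gamma\chi_t\,dP$. This integral is therefore the same at all such times. Since $\Gamma$ is arbitrary, $\chi_t=\chi_{t'}$ holds $P$-almost everywhere for any two such times.

Fix one such time $t_0$. The marginals of the restrictions of $P$ to $\{\chi_{t_0}=0\}$ and $\{\chi_{t_0}=1\}$ are the required $\mu_t^\flat$ and $\mu_t^\sharp$. $\square$

## 4. The Case of Arbitrary Endpoints

We return to the general assumptions of Section 2. Let $\psi$ be the inverse function of $\ell$, defined on $(0,\ell(\Lambda_*)]$. By monotonicity, (C1) is equivalent to $\int_0\psi(s)\,ds<\infty$. It is thus equivalent to $\sum_k2^{-k}\psi(2^{-k}s)<\infty$ for one, or every, $s$ in this interval. Since $\theta(\psi(s))=s^N\lambda(\psi(s))$, we also have

$$1\le\frac{\theta(\psi(s))}{\theta(\psi(s/2))}\le2^N.\tag{4.1}$$

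**Theorem 4.1.** *If (C1) holds, any two probability measures on $\Omega$ are linked.*

*Proof.* The set $\Omega$ is the image of $[0,1]^N$ under a bi-Lipschitz map, whose Jacobian is at least $1/K_0$ in absolute value for some $K_0\ge1$. The energy of the image of a measure $\nu$ is at most $J_{K_0}(\nu)$. We may therefore build our paths in the unit cube, using the weight $J_{K_0}$.

Put $K=2^NK_0$ and $L^N=2^{N+2}K$. For large $k$, say $k\ge k_0$, set

$$s_k=2^{-k}/L,\qquad\Lambda_k=\psi(s_k),\qquad\vartheta_k=\theta(\Lambda_k).$$

Then $\sum s_k\Lambda_k<\infty$. A mass at most $\vartheta_k$, spread uniformly on a cube of side at least $2^{-k}$, has density at most $\lambda(\Lambda_k)/K$.

**Step 1: evaporation of a droplet.** Suppose that $f,g$ are finite, and let

$$R_k=\Lambda_k^{-1/p'}\sum_{i\ge k}s_i\Lambda_i^{1/p'}\ \ge s_k.$$

Apply Lemma 3.2 to a cube of side $2^{-k}$, with the levels $\Lambda_k,\Lambda_{k+1},\dots$, the mass $m=\vartheta_k$, and $c=\Lambda_k/S$.

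Then $\sum_i\tau_i\Lambda_{k+i}=\Lambda_k$, so $\sum\tau_i\le1$. Also $\bar n_i=\vartheta_k\tau_i/\vartheta_{k+i}$, so $\bar n_0\le1$. Each of the four terms of (3.1) is at most $C\Lambda_k\vartheta_k$. We obtain a path from a vertex to the uniform measure with

$$\operatorname{Lip}(\sigma)\le CR_k,\qquad J_K(m\sigma_t)\le C\Lambda_k\vartheta_k\quad\text{for all }m\le\vartheta_k.\tag{4.2}$$

**Step 2: dyadic approximation.** Keep $f,g$ finite, and fix a probability measure $\mu$. Partition the unit cube into nested dyadic cubes. Call a cube $Q$ of side $2^{-k}$ *heavy* if $\mu(Q)>\vartheta_k$, and *light* otherwise.

Define $\mu_k$ by placing the mass $\mu(Q)$ at a vertex of $Q$ if $Q$ is heavy, and spreading it uniformly on $Q$ if $Q$ is light. Then $J_{K_0}(\mu_k)<\infty$, and $\mu_k\to\mu$ in $\mathcal W_p$.

For each child $Q'$ of $Q$, we move the mass $m=\mu(Q')$ from its position in $\mu_k$ to its position in $\mu_{k+1}$, staying inside the closure of $Q$.

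- If both cubes are heavy, slide the atom along a segment. By (2.2), $J_K\le\Lambda_{k+1}m$.
- If both are light, interpolate affinely between the two cubes. Again $J_K\le\Lambda_{k+1}m$.
- If only $Q$ is heavy, slide the atom to a vertex of $Q'$ and use (4.2) in $Q'$. Then $J_K\le C\Lambda_{k+1}\vartheta_{k+1}\le C\Lambda_{k+1}\mu(Q)$.
- If only $Q'$ is heavy, use (4.2) backwards in $Q$ and then slide. By (4.1), $J_K\le C\Lambda_k\vartheta_k\le C\Lambda_{k+1}m$.

Perform all these motions at once. By (2.3), we obtain a path from $\mu_k$ to $\mu_{k+1}$ with $J_{K_0}\le C\Lambda_{k+1}$ and Lipschitz constant at most $C(R_k+R_{k+1})$.

We have $\Lambda_{k+1}\vartheta_{k+1}=g(\vartheta_{k+1})\le g(\vartheta_k)=\Lambda_k\vartheta_k$, so (4.1) gives $\Lambda_{k+1}\le2^N\Lambda_k$. The total cost of these paths is therefore at most a constant times

$$\sum_k\Lambda_kR_k=\sum_k\sum_{i\ge k}2^{-(i-k)/p}(s_k\Lambda_k)^{1/p}(s_i\Lambda_i)^{1/p'}\le C_p\sum_ks_k\Lambda_k<\infty,$$

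by Young's inequality. In particular $\sum R_k<\infty$. After reparametrization, the concatenation is a path of finite cost from $\mu_{k_0}$ to $\mu$.

Thus every measure is linked to one of finite energy. Since (C1) implies (C2), Theorem 3.1 concludes the proof for finite $f,g$.

**Step 3: one phase only.** If $g$ is not finite, then $\vartheta_k=1$. All cubes are light, and only the second motion occurs.

If $f$ is not finite, declare all cubes heavy and use only the first motion. Here $\vartheta_{k+1}\le C2^{-Nk}$, so (2.2) bounds the total energy by

$$\Lambda_{k+1}\big(1+2^{N(k+1)}\vartheta_{k+1}\big)\le C\Lambda_{k+1}.$$

In both cases the $k$-th path costs at most $Cs_{k+1}\Lambda_{k+1}$, which is summable. The measures $\mu_{k_0}$ obtained from different $\mu$ have the same atomic mass, so Lemma 2.2 links them. $\square$

Condition (C1) is also necessary. The obstruction is a measure that is equally expensive in the two phases at every scale.

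**Theorem 4.2.** *If (C1) fails, there is an isolated probability measure on $\Omega$.*

*Proof.* Put $s_i=2^{-i}\ell(\Lambda_*)$, $\Lambda_i=\psi(s_i)$ and $\vartheta_i=\theta(\Lambda_i)$. Let $n_i$ be the largest power of $2^N$ not exceeding $\vartheta_0/\vartheta_i$. By (4.1), $n_{i+1}/n_i$ is $1$ or $2^N$.

Choose $\varepsilon\le1/12$ such that $\Omega$ contains a closed cube of side $\varepsilon s_0$. Subdivide it dyadically. At each step keep one child or all children of each retained cube, according to the value of $n_{i+1}/n_i$. Distributing mass equally among the retained children defines a probability measure $\mu$. For each $i$, it is the average of $n_i$ probability measures carried by distinct grid cubes of side $\varepsilon s_i$.

Every closed ball of radius $\varepsilon s_i$ has $\mu$-measure at most $4^N/n_i\le C\vartheta_i$. The $\varepsilon s_i$-neighbourhood of the support of $\mu$ has volume at most

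$$n_i(3\varepsilon s_i)^N\le\frac1{4\lambda(\Lambda_i)}.$$

Let $\nu$ have finite energy, with $w_p(\mu,\nu)\le\varepsilon s_i/2$. Restrict an optimal plan to $\{|x-y|\le\varepsilon s_i\}$, and let $\nu'\le\nu$ be its second marginal. By Markov's inequality, $\nu'$ has mass at least $1/2$.

The atoms of $\nu'$ have mass at most $C\vartheta_i$. The part of $\nu'$ with density below $\lambda(\Lambda_i)$ has mass at most $1/4$. Applying (2.1) to the remaining mass gives

$$J(\nu)\ge J(\nu')\ge c\Lambda_i,$$

with $c>0$ independent of $i$.

Now parametrize a nonconstant path starting from $\mu$ by arc length. For all large $i$, the interval $[\varepsilon s_i/4,\varepsilon s_i/2]$ contributes at least $c\varepsilon s_i\Lambda_i/4$ to its cost. The sum of these contributions diverges. $\square$

A nonconstant path of finite cost contains a measure of finite energy. The preceding theorems therefore give the following classification.

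**Corollary 4.3.** *Let $f,g$ be finite. The relation of being linked partitions $\mathcal W_p(\Omega)$ as follows.*

- *If (C1) holds, there is one class.*
- *If (C2) holds and (C1) fails, there are isolated measures, and all other measures form one class.*
- *If (C2) fails, there are isolated measures. The other classes correspond bijectively to the numbers $\alpha\in[0,1]$, where $\alpha$ is the atomic mass of any member of finite energy.*

## 5. The Case of Power Laws

Let $f(u)=u^q$ and $g(a)=a^r$, with $0\le r<1<q<\infty$, and let $1<p<\infty$. As in [6], $F_q$ and $G_r$ are the functionals that allow only densities and only atoms respectively. For $H\in\{J,F_q,G_r\}$ put

$$\Phi^H_\mu(t)=\min\{H(\nu):\ \nu(\Omega)=\mu(\Omega),\ w_p(\mu,\nu)\le t\},$$

where $\nu$ ranges over measures on $\Omega$. Let $D(\mu_0,\mu_1)$ be the infimum of the costs of paths from $\mu_0$ to $\mu_1$. Constants in this section depend only on $\Omega,p,q,r$.

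**Theorem 5.1.** *Let $\mu_0\ne\mu_1$ be probability measures on $\Omega$, and let $w=w_p(\mu_0,\mu_1)$.*

*(a) If $\kappa>N/p'$, then*

$$\frac12\int_0^w\big(\Phi^J_{\mu_0}+\Phi^J_{\mu_1}\big)dt\le D(\mu_0,\mu_1)\le C\int_0^w\big(\Phi^J_{\mu_0}+\Phi^J_{\mu_1}\big)dt.$$

*(b) If $\kappa\le N/p'$, then $\mu_0$ and $\mu_1$ are linked if and only if there are decompositions $\mu_i=\mu_i^\flat+\mu_i^\sharp$ into nonnegative measures such that $\mu_0^\sharp(\Omega)=\mu_1^\sharp(\Omega)$ and*

$$\int_0^1\Big(\Phi^{F_q}_{\mu_i^\flat}+\Phi^{G_r}_{\mu_i^\sharp}\Big)dt<\infty,\qquad i=0,1.$$

The proof rests on a substitute for displacement convexity.

**Lemma 5.2.** *Let $\nu_0,\nu_1$ have equal mass and finite energy. They are joined by a path with*

$$\operatorname{Lip}(\nu)\le Cw_p(\nu_0,\nu_1),\qquad\int_0^1J(\nu_t)\,dt\le C\big(J(\nu_0)+J(\nu_1)\big)$$

*in each of the following cases:*

1. *both measures are absolutely continuous;*
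2. *both measures are atomic;*
3. *$\kappa>N/p'$.*

*In the first two cases the path stays in the same phase.*

*Proof.* Case 1 is the convexity of $F_q$ along $w_p$-geodesics [2, Proposition 9.3.9].

In case 2, suppose first that there are finitely many atoms. Choose an optimal plan that is an extreme point of the set of plans. Its support is a forest in the bipartite graph on the atoms. Root each tree, and assign to each edge its endpoint farther from the root. This assignment is injective, and the mass of an edge is at most that of the assigned endpoint. So the displacement interpolation satisfies $G_r(\nu_t)\le G_r(\nu_0)+G_r(\nu_1)$. In general, merge the tail of each series of atoms into a single atom, which does not increase $G_r$, and pass to the limit by lower semicontinuity.

In case 3, a bi-Lipschitz change of variables reduces us to $\Omega=[0,1]^N$. Split an optimal plan into four parts, according to whether the source and the target are atoms. By (2.3) and the previous cases, it is enough to treat $\nu_0=\sum a_i\delta_{x_i}$ and $\nu_1=u\mathcal L^N$.

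Write $u=\sum u_i$, where $u_i$ is the mass sent from $x_i$ by an optimal plan, and put

$$\rho_i^p=\frac2{a_i}\int|x-x_i|^pu_i\,dx.$$

Then $\sum a_i\rho_i^p=2w_p^p(\nu_0,\nu_1)$, and at least half of the mass of $u_i$ lies in $B(x_i,\rho_i)$. Hölder's inequality gives

$$\sum_ia_i^q\rho_i^{-N(q-1)}\le C\sum_i\int u_i^q\le C\int u^q.\tag{5.1}$$

Let $\sigma_t$ be the path of Proposition 3.3 in the unit cube, starting at $\delta_0$. Let the $\zeta_i$ be independent and uniform in $[0,1]^N$. Slide each atom from $x_i$ to $x_i+\rho_i\zeta_i$. Then replace it by the image of $a_i\sigma_t$ under the map $y\mapsto x_i+\rho_i(\zeta_i+y)$.

The resulting path has the required Lipschitz constant, and its atomic energy is at most $C\sum a_i^r$. The densities $z_i(t,\cdot)$ produced by the different atoms are independent, and

$$\int z_i^q\le Ca_i^q\rho_i^{-N(q-1)},\qquad\mathbb Ez_i\le a_i\rho_i^{-N}\mathbf 1_{x_i+[0,2\rho_i]^N}.$$

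Let $\mathcal M$ be the Hardy–Littlewood maximal operator. For $\phi\ge0$,

$$\int\phi\,\mathbb Ez_i\le Ca_i\inf_{B(x_i,\rho_i)}\mathcal M\phi\le C\int u_i\,\mathcal M\phi.$$

Since $\mathcal M$ is bounded on $L^{q'}$, duality gives $\|\sum\mathbb Ez_i\|_q\le C\|u\|_q$.

Rosenthal's inequality for independent nonnegative variables [14] states that

$$\mathbb E\Big(\sum z_i\Big)^q\le C_q\Big[\Big(\sum\mathbb Ez_i\Big)^q+\sum\mathbb Ez_i^q\Big].$$

Together with (5.1), it gives $\mathbb E\int(\sum z_i)^q\le C\int u^q$ at every time. We can therefore choose the $\zeta_i$ so that both the time integral and the final value of the diffuse energy are at most $C\int u^q$.

This path stays in a fixed bounded set. Fold it into the unit cube by reflections in the faces. Folding does not increase the speed or the atomic energy, and it increases the diffuse energy by at most a constant factor. The final measure is absolutely continuous and lies within $Cw_p(\nu_0,\nu_1)$ of $\nu_1$. Case 1 completes the path. $\square$

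*Proof of Theorem 5.1.* (a) A path from $\mu_0$ to $\mu_1$ has length at least $w$. At arc length $t$ from $\mu_i$, its energy is at least $\Phi^J_{\mu_i}(t)$. This gives the lower bound.

For the upper bound, assume that the integral is finite. Let $\nu_{i,k}$, $k\ge0$, be minimizers for $\Phi^J_{\mu_i}(2^{-k}w)$. Join $\nu_{i,k+1}$ to $\nu_{i,k}$ by Lemma 5.2, in time $2^{-k-1}$. The concatenation joins $\mu_i$ to $\nu_{i,0}$ and is $Cw$-Lipschitz. The time integral of its energy is at most

$$C\sum_k2^{-k}\Phi^J_{\mu_i}(2^{-k}w)\le\frac Cw\int_0^w\Phi^J_{\mu_i}\,dt.$$

Finally, $w_p(\nu_{0,0},\nu_{1,0})\le3w$. One more application of Lemma 5.2 gives the upper bound.

(b) Suppose that the decompositions exist. The same construction, using cases 1 and 2 of Lemma 5.2, gives Lipschitz paths from $\mu_0^\flat$ to $\mu_1^\flat$ and from $\mu_0^\sharp$ to $\mu_1^\sharp$. Along them $F_q$ and $G_r$ respectively are integrable in time. Their sum has finite cost.

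Conversely, parametrize a path of finite cost at constant speed, and apply Theorem 3.6 with its tangent field. The curves $\mu_t^\flat$ and $\mu_t^\sharp$ are $V$-Lipschitz for some $V>0$ and have constant mass. Moreover $F_q(\mu_t^\flat)+G_r(\mu_t^\sharp)=J(\mu_t)$ for almost every $t$. Hence

$$\Phi^{F_q}_{\mu_0^\flat}(Vt)+\Phi^{G_r}_{\mu_0^\sharp}(Vt)\le J(\mu_t)$$

for almost every $t$, and the right-hand side is integrable. The same argument applies at the other endpoint. $\square$

**Remark 5.3.** The upper bound in (a) is false for every $\kappa\le N/p'$. The function $\Phi^J_\mu$ is bounded both for a Dirac mass and for the uniform measure on $\Omega$. By Theorem 3.1, these two measures are not linked.
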